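# GENERIC GLOBAL CONVERGENCE AND WORST-CASE EXPONENTIAL DELAY OF A SUBSPACE METHOD FOR THE STABILITY RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kressner and Vandereycken [SIAM J. Matrix Anal. Appl., 35 (2014), pp. 292–313] proposed subspace methods for the stability radius and the pseudospectral abscissa. The convergence theory of these methods is local. We study how far it can be made global, assuming exact arithmetic and globally solved reduced problems. For almost every stable complex matrix, the unmodified method for the stability radius finds the global minimum. Suppose also that the two smallest squared singular values differ by at least $\gamma^2$ on a frequency interval of length $\kappa\gamma$, $\kappa\ge1$, containing the initial sublevel set. Then accuracy $\eta\gamma$ is reached within $e^{O(\kappa)}\log(1/\eta)$ iterations, whatever the size and norm of the matrix. Our main result shows that this is sharp up to the constant in the exponent: for large $\kappa$ and small $\eta$, there are open sets of matrices that need more than $e^{\kappa/30}\log(1/\eta)$ iterations. For the pseudospectral abscissa, the singular vector and hybrid methods admit no such bound. They can need a number of iterations proportional to the matrix size while norm, gap, perturbation level, and accuracy stay fixed.

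**Key words.** stability radius, pseudospectral abscissa, subspace acceleration, global convergence, lower bounds, analytic continuation

**AMS subject classifications.** 65F15, 30B40, 93B35

## 1. Introduction.

Let $A\in\mathbb C^{n\times n}$, $n\ge2$, and let $\sigma_{n-1}(\cdot)\ge\sigma_{\min}(\cdot)$ denote the two smallest singular values. If all eigenvalues of $A$ have negative real part, then $A$ is *stable* and its *stability radius* is

$$\beta(A)=\min\{\sigma_{\min}(A-\mathrm itI):t\in\mathbb R\}.$$

A related quantity, defined for every $A$ and $\varepsilon>0$, is the *$\varepsilon$-pseudospectral abscissa*

$$\alpha_\varepsilon(A)=\max\{\operatorname{Re}z:\sigma_{\min}(A-zI)\le\varepsilon\}.$$

Both optimization problems are nonconvex. The algorithms in [3, 4] solve them globally, at the price of repeated Hamiltonian eigenvalue problems of size $2n$.

For large matrices, Kressner and Vandereycken [12] built on an iteration by Guglielmi and Overton [7]. Their methods solve the problem restricted to a small subspace and then enlarge the subspace by a singular vector or an eigenvector. They prove local superlinear convergence for the pseudospectral abscissa. They also note that the iteration ends within $n$ steps, either with the full space or by stagnation, and leave open when stagnation actually occurs.

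Later analyses of these methods are local as well. Kangal, Meerbergen, Mengi, and Michiels [9] prove global convergence of a subspace method for *minimizing* a largest eigenvalue. For the maximization problem, which covers the stability radius, they point out that the limit may be only a local optimum. Kressner, Lu, and Vandereycken [11] establish local order $1+\sqrt2$ for problems with one parameter.

In this paper, we obtain global results and show that they cannot be essentially improved. Throughout, arithmetic is exact and the reduced problems are solved globally. The gap $\gamma$ and the ratio $\kappa$ are defined in Assumption 1 below.

1. For almost every stable complex matrix, the method for $\beta(A)$ does not stagnate before step $n$ (Theorem 3.1).
2. Under Assumption 1 and without stagnation, its error is at most $\eta\gamma$ after $e^{C\kappa}\log(1/\eta)$ steps, where $\eta\le1/2$ and $C$ is an absolute constant (Theorem 3.4).
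3. For large $\kappa$ and small $\eta$, there is an open set of matrices on which $e^{\kappa/30}\log(1/\eta)$ steps do not suffice (Theorem 4.3). On such a set, the usual stopping condition can accept a value exceeding $2\beta(A)$ even when its tolerance is triply exponentially small in $\kappa$ (Corollary 4.4).
4. Item 2 has no counterpart for the singular vector and hybrid methods for $\alpha_\varepsilon(A)$. They can need more than $(n-3)/2$ steps with all other parameters fixed (Theorem 5.3).

The idea that eigenvectors from one parameter region approximate those in another by analytic continuation is due to work on eigenvector continuation [5, 14]. Hrobat and Nakatsukasa [8] prove exponential convergence for general distributions of sample points, provided that the eigenvalue stays simple in a sufficiently large complex ellipse. Here a gap is assumed only on a real interval, and the points are chosen by the algorithm. The exponential factor is analogous to the loss of digits in analytic continuation along a strip, quantified by Trefethen [15]. Our lower bound shows that this loss is realized by the singular vectors of a stable matrix along an actual run of the method.

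Section 2 recalls the method. Sections 3 and 4 contain the upper and lower bounds, and Section 5 treats the pseudospectral abscissa. The letters $C,c$ denote positive absolute constants whose values may change.

## 2. The algorithm by Kressner and Vandereycken.

Let $A$ be stable. With the Hermitian matrices $M=A^*A$ and $K=(A-A^*)/(2\mathrm i)$, set

$$H(z)=(A^*+\mathrm izI)(A-\mathrm izI)=M-2zK+z^2I.$$

For real $t$, let $f(t)=\sigma_{\min}(A-\mathrm itI)^2$ be the smallest eigenvalue of $H(t)$, and let $v(t)$ be a corresponding unit eigenvector. For a subspace $\mathcal V\neq\{0\}$ with orthonormal basis $V$, define

$$f_{\mathcal V}(t)=\sigma_{\min}(AV-\mathrm itV)^2=\min\{x^*H(t)x:x\in\mathcal V,\ \|x\|=1\}\ge f(t).$$

In this notation, [12, Algorithm 5] reads as follows.

> **Algorithm 1** Subspace method for the stability radius
>
> Let $v_0$ be a unit eigenvector for a right-most eigenvalue $\lambda_0$ of $A$, and let $\mathcal V_1=\operatorname{span}\{v_0\}$.
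>
> For $k=1,2,\dots$:
> 1. Find a global minimizer $t_k$ of $f_k:=f_{\mathcal V_k}$ and set $\beta_k=f_k(t_k)^{1/2}$.
> 2. Set $\mathcal V_{k+1}=\mathcal V_k+\operatorname{span}\{v(t_k)\}$.
>
> If stopped at step $k$, return $f(t_k)^{1/2}$.

Ties may be broken arbitrarily, and we call any resulting sequence a *run*. A run *stagnates* at step $k$ if $v(t_k)\in\mathcal V_k$. We then set $t_j=t_k$ and $\beta_j=\beta_k$ for $j>k$.

Note that $t_1=\operatorname{Im}\lambda_0$ and

$$\beta(A)^2\le\beta_{k+1}^2\le f(t_k)\le\beta_k^2. \tag{2.1}$$

If $f(s)$ is a simple eigenvalue, then

$$f(t)\le v(s)^*H(t)v(s)=f(s)+f'(s)(t-s)+(t-s)^2. \tag{2.2}$$

Minimizing this parabola for $s=t_k$ gives

$$\beta_{k+1}^2\le f(t_k)-\tfrac14f'(t_k)^2. \tag{2.3}$$

Let $J$ be the smallest interval containing $\{t:f(t)\le f(t_1)\}$. By (2.1), it contains all iterates and all global minimizers of $f$.

**Assumption 1.** *The numbers $\gamma>0$ and $\kappa\ge1$ satisfy $|J|\le\kappa\gamma$ and*

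$$\sigma_{n-1}(A-\mathrm itI)^2-\sigma_{\min}(A-\mathrm itI)^2\ge\gamma^2\qquad\text{for all }t\in J.$$

Such numbers exist whenever the smallest singular value is simple on $J$. Nothing is assumed about the number or the curvature of the local minima of $f$.

## 3. Convergence analysis.

### 3.1. Stagnation.

Stagnation at a local minimum is easy to arrange with block diagonal matrices. It is nevertheless exceptional.

**Theorem 3.1.** *For Lebesgue almost every stable $A\in\mathbb C^{n\times n}$, no run of Algorithm 1 stagnates before step $n$. In particular, $\beta_n=\beta(A)$.*

*Proof.* The derivative of $A\mapsto(M,K)$ annihilates $X$ only if $X=X^*$ and $XA+A^*X=0$. For stable $A$ this forces $X=0$, so $(M,K)$ are local coordinates.

Let $\mathcal G$ consist of the stable matrices that have a unique, simple right-most eigenvalue and for which $M\cos\vartheta+K\sin\vartheta$ has simple eigenvalues for every $\vartheta$. This set is open. It has full measure because Hermitian matrices with a multiple eigenvalue have real codimension three [16].

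Fix $k<n$. The tuples $(A,t_1,\dots,t_k)$ with $A\in\mathcal G$ that describe a run first stagnating at step $k$ form a semialgebraic set. Suppose that its projection to $\mathcal G$ has positive measure. By cylindrical decomposition [2, Chap. 2], such a run can then be selected continuously on a nonempty open set $\mathcal O$. We show, successively for $j=1,\dots,k$, that $\mathcal O$ can be shrunk so that

$$v(t_j)\notin\mathcal V_j\quad\text{and}\quad f'(t_j)\ne0. \tag{3.1}$$

For $j=k$ this is a contradiction. Once (3.1) holds for all smaller indices, it is an open condition, so one matrix satisfying it is enough.

Fix $A\in\mathcal O$, and put $t_0=-\mathrm i\lambda_0$ and $v_l=v(t_l)$ for $1\le l<j$. Then $v_0,\dots,v_{j-1}$ is a basis of $\mathcal V_j$. Moreover, $t_j\ne t_l$ for $l<j$. Indeed, $t_0$ is not real, and for $l\ge1$ we have $f_j(t_l)=f(t_l)>\beta_j^2$ by (2.3) and (3.1).

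Call a Hermitian perturbation $(\Delta M,\Delta K)$ *admissible* if both compressions to $\mathcal V_j$ vanish and $\Delta Mv_l=2t_l\Delta Kv_l$ for $0\le l<j$. Let $\tilde A$ correspond to a small admissible perturbation. Then

$$(\tilde A^*+\lambda_0I)(\tilde A-\lambda_0I)v_0=0,$$

and the first factor is invertible by stability. Thus $(\lambda_0,v_0)$ remains the right-most eigenpair. For $1\le l<j$, the vector $v_l$ remains an eigenvector for the smallest eigenvalue at $t_l$.

The functions $f_1,\dots,f_j$ are unchanged. Each has finitely many global minimizers, since these are zeros of the monic polynomial $\det(V_l^*H(t)V_l-\beta_l^2I)$. By continuity of the selection and induction on $l$, the selected $\mathcal V_l$ and $t_l$ are unchanged for $l\le j$.

Suppose that $v(t_j)=\sum_{l<j}a_lv_l$, and pick $i$ with $a_i\ne0$. Choose $y\in\mathcal V_j$ with $y^*v_i=1$ and $y^*v_l=0$ for $l\ne i$, and a small nonzero $w\perp\mathcal V_j$. The perturbation

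$$\Delta K=wy^*+yw^*,\qquad\Delta M=2t_iwy^*+2\bar t_iyw^*$$

is admissible. It adds $2a_i(t_i-t_j)w\ne0$ to $H(t_j)v(t_j)$. The old vector $v(t_j)$ is still, up to scaling, the only minimizer of the Rayleigh quotient on $\mathcal V_j$, but it is no longer an eigenvector. Hence we may assume $v(t_j)\notin\mathcal V_j$.

Finally, let $Q$ be the orthogonal projector onto $\mathcal V_j^\perp$. For real $h$, the admissible perturbation $(2t_jhQ,hQ)$ leaves $H(t_j)$ unchanged and changes $f'(t_j)$ by $-2h\|Qv(t_j)\|^2$. A suitable small $h$ gives (3.1). ∎

Real matrices form a null set, so the theorem makes no claim about them.

### 3.2. Analytic continuation of the error.

In the rest of Section 3, Assumption 1 holds. In the lemmas and proofs we scale $A$ so that $\gamma=1$. We measure the error of a subspace by

$$E(t)=\left(\frac{e(t)}{1+e(t)}\right)^{1/2},\qquad e=f_{\mathcal V}-f.$$

The function $\phi(t)=t^2-f(t)=\lambda_{\max}(2tK-M)$ is convex. Let $m=\phi''$ be its second derivative as a measure, and define

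$$r(\xi)=\max\{r\in(0,1]:r\,m((\xi-r,\xi+r))\le1\}.$$

If $r$ is feasible at $\xi$, then $r-|\xi-\xi'|$ is feasible at $\xi'$ whenever it is positive. Hence $r(\cdot)$ is 1-Lipschitz. It will serve as a radius of analyticity, and the next lemma bounds it independently of $\|A\|$.

**Lemma 3.2.** *We have $r\ge1/(12\kappa)$ on $J$, and $\int_Jr(\xi)^{-1}\,d\xi\le25\kappa$.*

*Proof.* Let $t_*\in J$ minimize $f$. The convex function $\tilde\phi(t)=(t-t_*)^2-f(t)+f(t_*)$ has second derivative $m$. It is at most $(t-t_*)^2$ and vanishes at $t_*$, so it is nonnegative. Comparison with the chord from $t$ to $2t-t_*$ bounds its one-sided derivatives at $t$ by $4|t-t_*|$ in modulus. For $J'=J+[-1,1]$ we obtain $m(J')\le4|J'|\le12\kappa$, which proves the first claim.

If $r(\xi)<s\le1$, then $m((\xi-s,\xi+s))>1/s$. The integral of the left-hand side over $\xi\in J$ is at most $2s\,m(J')$. Hence $|\{\xi\in J:r(\xi)<s\}|\le24\kappa s^2$. Integrating $1/r=1+\int_r^1s^{-2}\,ds$ over $J$ proves the second claim. ∎

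The following lemma uses relative form bounds, in the manner of [10, Chap. VII].

**Lemma 3.3.** *Let $\xi\in J$ and $\mathcal V\ne\{0\}$. On the disc $|z-\xi|<r(\xi)/8$ there is a holomorphic $\mathbb C^n$-valued function $F$ with $\|F\|\le1$ such that, for real $t$ in the disc,*

$$\tfrac14E(t)\le\|F(t)\|\le E(t).$$

*Proof.* Write $r=r(\xi)$, $v=v(\xi)$, $G=H(\xi)-f(\xi)I$, and $D=2K-\phi'(\xi)I$. Then $Gv=0$, $v^*Dv=0$, and $G\succeq I$ on $v^\perp$. For real $h$, the matrices $H(\xi+h)$ and $G-hD$ differ by a multiple of $I$, and

$$\lambda_{\min}(G-hD)=-\big(\phi(\xi+h)-\phi(\xi)-h\phi'(\xi)\big).$$

For $h=\pm r$ this is at least $-1$, by the definition of $r$. Thus $\pm rD\preceq G+I$. With $\|x\|_G^2=x^*(G+I)x$, this means

$$|x^*Dy|\le\|x\|_G\|y\|_G/r. \tag{3.2}$$

For complex $|h|<r/8$, consider the map

$$w\mapsto hG^+\big(D(v+w)-(v^*Dw)w\big)$$

on $\{w\perp v:\|w\|_G\le1\}$, where $G^+$ is the pseudoinverse. Any $y=G^+x$ satisfies $\|y\|_G^2\le2y^*x$. Together with (3.2), this bounds the values of the map by $(\sqrt2+1)/4<1$ and its Lipschitz constant by $3/4$. Its fixed point $w(h)$ is a uniform limit of polynomials in $h$, hence holomorphic. It satisfies

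$$(G-hD)(v+w)=\theta(v+w),\qquad\theta=-hv^*Dw,\qquad|\theta|\le\tfrac18.$$

Now let $h$ be real and $t=\xi+h$. Since $G-hD\succeq\frac78G-\frac18I$, its second eigenvalue is at least $3/4$. Therefore $v+w$ is a multiple of $v(t)$, with squared length in $[1,2]$. The matrix $G_t=H(t)-f(t)I=G-hD-\theta I$ is at least $\frac12I$ on $v(t)^\perp$, and

$$\tfrac34(G+I)\preceq G_t+I\preceq\tfrac54(G+I). \tag{3.3}$$

Let $x\in\mathcal V$ be a unit vector and $q=x^*G_tx$. In the norm induced by $G_t+I$, the squared distance from $v(t)$ to $\operatorname{span}\{x\}$ is $1-|x^*v(t)|^2/(1+q)$. Because $0\le1-|x^*v(t)|^2\le2q$, it lies between $q/(1+q)$ and $3q/(1+q)$. Its minimum over $x$ therefore lies between $E(t)^2$ and $3E(t)^2$.

Let $P$ be the projector onto $\mathcal V$ that is orthogonal for $\|\cdot\|_G$. By (3.3),

$$\tfrac45E(t)^2\le\|(I-P)(v+w(h))\|_G^2\le8E(t)^2.$$

Thus $F(\xi+h)=\frac13(G+I)^{1/2}(I-P)(v+w(h))$ has the required properties. ∎

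### 3.3. Global convergence.

Set $\xi_1=\min J$ and $\xi_{i+1}=\xi_i+r(\xi_i)/32$, and let $L$ be the last index with $\xi_L\in J$. The intervals $J_i=[\xi_i,\xi_{i+1}]$, $i\le L$, cover $J$. The Lipschitz property gives $\int_{J_i}1/r\ge1/33$, so $L\le C\kappa$ by Lemma 3.2.

Rescale the disc of Lemma 3.3 around $\xi_i$ to the unit disc. Then $J_i$ becomes $[0,1/4]$, and its neighbors lie in $|z|\le3/5$. Let $E_i=\max_{J_i}E$. If $F$ has distinct zeros $z_j$, the Schwarz lemma gives

$$\|F(z)\|\le\prod_j\left|\frac{z-z_j}{1-\bar z_jz}\right|. \tag{3.4}$$

For $z,z_j\in[0,1/4]$, each factor is at most $1/4$. Hence

$$E_i\le4^{1-p}\quad\text{if }\mathcal V\text{ contains }v(s)\text{ for }p\text{ distinct points }s\in J_i. \tag{3.5}$$

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $0<\eta\le1/2$, and suppose that Algorithm 1 does not stagnate before step $k$. Then*

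$$k\ge e^{C\kappa}\log(1/\eta)\quad\Longrightarrow\quad\beta_k-\beta(A)\le\eta\gamma.$$

*For almost every stable complex $A$, the hypothesis on stagnation can be omitted.*

*Proof.* Take $\mathcal V=\mathcal V_k$. The points $t_1,\dots,t_{k-1}$ are distinct, so (3.5) gives $E_i\le4^{1-(k-1)/L}$ for some $i$.

Apply the two-constants theorem [13, Sec. 4.3] to the unit disc slit along $[0,1/4]$. It provides an absolute $\omega\in(0,1)$ such that every holomorphic $F$ on the unit disc with $\|F\|\le1$ satisfies

$$\max_{|z|\le3/5}\|F(z)\|\le\Big(\max_{0\le z\le1/4}\|F(z)\|\Big)^\omega.$$

By Lemma 3.3, $E_{j\pm1}\le4E_j^\omega$ for neighboring intervals. Iterating, and using $E_i\le1$, we get

$$\max_JE\le4^{1/(1-\omega)}E_i^{\omega^L}\le C\,4^{-(k-1)\omega^L/L}.$$

Since $L\le C\kappa$, this is at most $\eta/2$ for $k$ as stated. At a global minimizer $t_*$ of $f$ we then have

$$(\beta_k-\beta(A))^2\le\beta_k^2-\beta(A)^2\le e(t_*)\le\eta^2.$$

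The last assertion follows from Theorem 3.1, since $\beta_k=\beta(A)$ for $k\ge n$ in that case. ∎

### 3.4. Stopping condition.

In [12], the iteration is stopped when consecutive approximations nearly agree. We write this condition as

$$\beta_k-\beta_{k+1}\le\tau\gamma. \tag{3.6}$$

It is met after a number of steps that is only linear in $\kappa$.

**Lemma 3.5.** *Under Assumption 1 and for $0<\tau\le1/2$, condition (3.6) fails for at most $C\kappa\log(1/\tau)$ indices $k$.*

*Proof.* If (3.6) fails at $k$, there is no stagnation up to step $k$. Since $f_k(t_{k+1})\ge\beta_k^2$ and $f(t_{k+1})\le\beta_{k+1}^2$, the subspace $\mathcal V_k$ has $e(t_{k+1})>\tau^2$, and so $E(t_{k+1})>\tau/2$.

Let $k_1<\dots<k_p$ be such indices with $t_{k_l+1}$ in the same interval $J_i$. For $l\le p-2$, the points $t_{k_l+1}$ are distinct and $v(t_{k_l+1})\in\mathcal V_{k_p}$. By (3.5), $4^{3-p}>\tau/2$. Summing the resulting bound on $p$ over the $L$ intervals proves the claim. ∎

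## 4. Lower bounds.

We now construct matrices for which $f$ has two wells, and for which singular vectors from the shallow well carry very little information about the deep one. Throughout, $\delta>0$ is smaller and $T$ is larger than suitable absolute constants. The two wells and an interval containing them are

$$W_1=[-2T,2T],\qquad W_2=[7T,13T],\qquad W=[-2T,13T].$$

### 4.1. A curve of Poisson kernels.

On the closed upper half-plane, let

$$\Psi(z)=\frac{\mathrm i}{z+\mathrm i}+\frac{3\mathrm i}{z-10+\mathrm i},\qquad u(z)=1+\delta\operatorname{Re}\Psi(z/T).$$

There $|\Psi|\le4$, $|\Psi'|\le4$, and $1\le u\le1+3.1\delta$. With the measure $d\nu(x)=u(x)\,dx/\pi$ on $\mathbb R$, the Poisson formula reads

$$u(t+\mathrm ia)=\int\frac{a\,d\nu(x)}{(x-t)^2+a^2},\qquad a>0. \tag{4.1}$$

Since $|\nabla u|\le1/2$, the equation $a=u(t+\mathrm ia)$ has a unique positive solution $a(t)$. It is smooth and lies in $[1,1+3.1\delta]$. Put

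$$\zeta(t)=t+\mathrm ia(t),\qquad P_t(x)=\frac{a(t)}{\pi|x-\zeta(t)|^2},\qquad y(t)=\frac{P_t}{\|P_t\|_{L^2(\nu)}}.$$

Curves of the form $\zeta(t)$, and the map that straightens them in the next proof, appear in Biane's work on free convolution [1].

**Lemma 4.1.** *There is an absolute $c_0>0$ such that, for all $p\ge0$ and all real $t,s_1,\dots,s_p$,*

$$\operatorname{dist}\big(y(t),\operatorname{span}\{y(s_1),\dots,y(s_p)\}\big)\ge c_0\prod_{j=1}^p\tanh\frac{|t-s_j|}8. \tag{4.2}$$

*Proof.* We construct a bounded functional on $L^2(\nu)$ that annihilates every $P_{s_j}$ and is large on $P_t$.

The map $\chi(z)=z-\mathrm i-\mathrm i\delta\Psi(z/T)$ satisfies

$$\operatorname{Im}\chi(z)=\operatorname{Im}z-u(z),\qquad|\chi(z)-z|\le2,\qquad|\chi'(z)-1|\le\tfrac12.$$

Hence $\hat s:=\chi(\zeta(s))$ is real for real $s$, and $|\hat t-\hat s|\ge|t-s|/2$. Define

$$B(z)=\operatorname{sech}\frac{z-\hat t}4\;\prod_{j=1}^p\tanh\frac{z-\hat s_j}4.$$

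In the strip $|\operatorname{Im}z|\le3$, each hyperbolic tangent has modulus at most one, because $3/4<\pi/4$. Thus $|B(z)|\le Ce^{-|\operatorname{Re}z-\hat t|/4}$ there, independently of $p$. For $\operatorname{Im}z>-3$, let

$$B_+(z)=\frac1{2\pi\mathrm i}\int_{\mathbb R-3\mathrm i}\frac{B(w)}{w-z}\,dw.$$

Cauchy's formula and $B(\bar w)=\overline{B(w)}$ give $B=2\operatorname{Re}B_+$ on $\mathbb R$. If $\operatorname{Im}z\ge-2$, then $|w-z|\ge1$ on the contour, and so $1+|z-\hat t|\le|w-z|(2+|w-\hat t|)$. It follows that $|B_+(z)|\le C/(1+|z-\hat t|)$ for such $z$.

Consequently, $U=2\operatorname{Re}(B_+\circ\chi)$ is bounded and harmonic in the upper half-plane and continuous up to $\mathbb R$, and $\int_{\mathbb R}U^2\,dx\le C$. Since $u\ge1$, the functional $g\mapsto\int Ug\,dx$ has norm at most $C$ on $L^2(\nu)$. By the Poisson formula,

$$\int UP_s\,dx=U(\zeta(s))=B(\hat s).$$

This vanishes for $s=s_j$. For $s=t$, its modulus is at least the product in (4.2). The bound $\|P_t\|_{L^2(\nu)}\le C$ completes the proof. ∎

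### 4.2. Realization by stable matrices.

We next transfer Lemma 4.1 to singular vectors. We must also control the spectrum, because Algorithm 1 chooses its own starting point.

**Lemma 4.2.** *For every $N\ge1$ there are $n$ and a nonempty open set of stable matrices in $\mathbb C^{n\times n}$ with the following properties.*

- (a) *The right-most eigenvalue is unique and simple, $\beta_1<2$, and $t_1\in W_1$.*
- (b) *$f(t_1)<6\delta<f(t)$ for $t\notin W_1\cup W_2$. Moreover, $f>4\delta$ on $W_1$, and $f(10T)<\delta$.*
- (c) *$f''(t)>\delta/T^2$ for $|t|\le T/4$, and $\operatorname{sign}(t)f'(t)>\delta/(5T)$ for $T/4\le|t|\le2T$.*
- (d) *The two smallest eigenvalues of $H(t)$ differ by more than $1/4$ on $W$.*
- (e) *For $p\le N$ and $t,s_1,\dots,s_p\in W$,*

$$\operatorname{dist}\big(v(t),\operatorname{span}\{v_0,v(s_1),\dots,v(s_p)\}\big)\ge\frac{c_0}4\prod_{j=1}^p\tanh\frac{|t-s_j|}8.$$

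*Proof.* **The limiting function.** Let $b=1+3.5\delta$ and $f_\infty=b^2-a^2$. On the real line, $\operatorname{Re}\Psi$ equals

$$\psi(x)=\frac1{1+x^2}+\frac3{1+(x-10)^2}.$$

Writing $a(Tx)=1+\delta\tilde a(x)$, we have $\tilde a(x)=\operatorname{Re}\Psi\big(x+\mathrm i(1+\delta\tilde a(x))/T\big)$. Implicit differentiation gives $\tilde a=\psi+O(1/T)$ in $C^2(\mathbb R)$, and therefore

$$\frac{f_\infty(Tx)}{2\delta}=3.5-\psi(x)+O(\delta+1/T)\quad\text{in }C^2(\mathbb R).$$

Elementary estimates show that

- $\psi(-1)>0.52$ and $\psi(10)>3.009$;
- $\psi<1.05$ on $[-2,2]$, and $\psi<0.35$ outside $(-2,2)\cup(7,13)$;
- $\psi''(x)<-1$ for $|x|\le1/4$, and $\operatorname{sign}(x)\psi'(x)<-0.14$ for $1/4\le|x|\le2$.

Thus $f_\infty$ satisfies (b) and (c), with $t_1=-T$ and with positive margins.

**Discretization.** For a large integer $q$, let $\nu_q$ place the mass $w_j^2=\nu([j/q,(j+1)/q))$ at $x_j=j/q$, for $|j|\le q^2$. Define $u_q$ by (4.1) with $\nu_q$ in place of $\nu$. Then $u_q\to u$ with all derivatives, locally uniformly in the open upper half-plane. Since $|\partial_x\log((x-t)^2+a^2)|\le1/a$, we also have

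$$u_q(t+\mathrm ia)\le e^{1/(qa)}u(t+\mathrm ia)\qquad\text{for all }t\in\mathbb R,\ a>0. \tag{4.3}$$

With $X=\operatorname{diag}(x_j)$ and $w=(w_j)$, set

$$H_q(z)=(X-zI)^2+b^2I-ww^T.$$

For real $t$, this matrix has at most one eigenvalue below $b^2$. Such an eigenvalue exists exactly when $a=u_q(t+\mathrm ia)$ has a positive solution $a_q(t)$. It then equals $b^2-a_q(t)^2$, with eigenvector

$$\left(\frac{w_j}{(x_j-t)^2+a_q(t)^2}\right)_j. \tag{4.4}$$

By the implicit function theorem, $a_q\to a$ with all derivatives on $W$. Wherever $a_q>a$ on $\mathbb R$, (4.3) and $|\nabla u|\le1/2$ give $a_q\le a+\frac12(a_q-a)+C/q$. Hence $\lambda_{\min}(H_q(t))\ge f_\infty(t)-C/q>0$ on all of $\mathbb R$, for large $q$.

**Factorization.** A monic Hermitian quadratic matrix polynomial that is positive definite on $\mathbb R$ factors as $(Z^*-zI)(Z-zI)$, with the spectrum of $Z$ in the open upper half-plane [6, Chap. 12]. Apply this to $H_q$.

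Suppose that $Z$ has an eigenvalue $z=t+\mathrm is$ with $0<s\le1$. Then $H_q(z)$ is singular, which means $\int((x-z)^2+b^2)^{-1}\,d\nu_q(x)=1$. Taking partial fractions and real parts, and using (4.3), we get

$$1=\frac{u_q(t+\mathrm i(b+s))+u_q(t+\mathrm i(b-s))}{2b}\le e^{1/(3.5\delta q)}\,\frac{1+3.1\delta}{1+3.5\delta}.$$

This is false for large $q$. So all eigenvalues of $\mathrm iZ$ have real part below $-1$, and

$$A=[-1-\mathrm iT]\oplus\mathrm iZ$$

satisfies (a), with $\lambda_0=-1-\mathrm iT$ and $t_1=-T$.

For this matrix, $H(t)=[1+(t+T)^2]\oplus H_q(t)$. Its second eigenvalue is at least $1$. Its smallest eigenvalue converges to $f_\infty\le8\delta$ in $C^2(W)$ and is at least $f_\infty-C/q$ on $\mathbb R$. This gives (b)–(d) for large $q$.

By (4.4), the kernel $v(s)^*v(t)$ converges to $\langle y(s),y(t)\rangle$ with all derivatives on $W\times W$. Lemmas 4.1 and A.1 therefore give (4.2) for $v$ on $W$, with constant $c_0/2$ and for $p\le N$, once $q$ is large. Fix such a $q$.

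**Perturbation.** Properties (a)–(d) persist under small perturbations of $A$. Indeed, simple eigenpairs depend smoothly on $(A,t)$, and $f(t)^{1/2}$ is 1-Lipschitz in $A$ uniformly in $t\in\mathbb R$. For the unperturbed matrix, $v_0\perp v(t)$ on $W$. Applying Lemma A.1 again, now to the perturbed curve $(I-v_0v_0^*)v(t)$, proves (e) in a neighborhood of $A$. ∎

### 4.3. Exponential delay.

We can now show that Theorem 3.4 is sharp up to the value of $C$.

**Theorem 4.3.** *There are absolute constants $\kappa_0,\eta_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $0<\eta\le\eta_0$, there are $n$ and a nonempty open set of stable matrices in $\mathbb C^{n\times n}$ that satisfy Assumption 1 with this $\kappa$ and $\gamma=1/2$, and for which every run of Algorithm 1 obeys*

$$\beta_k>2\beta(A)\quad\text{and}\quad\beta_k-\beta(A)>\eta\gamma\qquad\text{for all }k\le e^{\kappa/30}\log(1/\eta).$$

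*Proof.* Apply Lemma 4.2 with $T=\kappa/30$, $\delta=\eta^2$, and $N=\lfloor e^T\log(1/\eta)\rfloor$. By (b), $J\subset W$, so $|J|\le15T=\kappa\gamma$. With (d), this is Assumption 1.

All iterates lie in $W_1\cup W_2$. Suppose that $t_k$ is the first one in $W_2$ and that $k\le N$. Then $k\ge2$, and $|t_k-t_j|\ge5T$ for $j<k$. By (2.1), (d), and (e),

$$6\eta^2>\beta_k^2=f_k(t_k)\ge\tfrac14\operatorname{dist}(v(t_k),\mathcal V_k)^2\ge\frac{c_0^2}{64}\big(\tanh(5T/8)\big)^{2N}.$$

For large $T$ we have $\tanh(5T/8)\ge\exp(-3e^{-5T/4})$. The last power is therefore at least $\eta^{6e^{-T/4}}\ge\eta$. This is a contradiction for $\eta\le c_0^2/384$.

Thus $t_1,\dots,t_N\in W_1$. By (b), $\beta_k\ge f(t_k)^{1/2}>2\eta$ for $k\le N$, whereas $\beta(A)<\eta$. ∎

Because the set is open, Theorem 3.1 shows that the delay is not caused by stagnation. For almost all of these matrices, every run eventually reaches $\beta(A)$. We have not estimated the size or the norm of the matrices.

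During the delay, the iterates converge so rapidly towards the wrong minimum that the stopping condition is misled.

**Corollary 4.4.** *For every sufficiently large $\kappa$, there is a nonempty open set of stable matrices satisfying Assumption 1 with this $\kappa$ on which the following holds. If Algorithm 1 is stopped as soon as (3.6) is met, with any tolerance*

$$\tau\ge\exp\big(-\exp(e^{\kappa/31})\big),$$

*then it returns a value larger than $2\beta(A)$.*

*Proof.* Use the matrices above with the fixed value $\eta=\min\{\eta_0,1/e\}$, so that $N\ge\lfloor e^T\rfloor$. It suffices to show that (3.6) holds for some $k\le N-1$. We may therefore assume that there is no stagnation before step $N$. The lemmas of Section 3 apply to $2A$, which only changes constants.

By (c), $f$ has a unique minimizer $s$ on $W_1$, and $f'(t)(t-s)\ge cT^{-2}(t-s)^2$ on $W_1$. Together with (2.2), this shows that $\Delta_k=f(t_k)-f(s)$ satisfies

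$$cT^{-2}(t_k-s)^2\le\Delta_k\le(t_k-s)^2\le CT^4f'(t_k)^2,\qquad k\le N.$$

By Lemma 3.5, some $k_0\le CT\log T$ has $\beta_{k_0}-\beta_{k_0+1}\le T^{-10}$. By (2.1) and (2.3), $\Delta_k\le\Delta_{k_0}\le CT^{-6}$ for $k_0\le k\le N$.

Since $s\in J$, Lemma 3.3 provides a disc around $s$, and its radius is $R\ge c/T$ by Lemma 3.2. For $k_0\le k\le N$, put

$$z_k=|t_k-s|/R\le CT^2\Delta_k^{1/2}\le C/T,\qquad\Pi_k=\prod_{k_0\le j<k}z_j.$$

For $k\ge k_0+3$, inequality (3.4) at the center of the disc gives

$$\Delta_k\le f_k(s)-f(s)\le C\Pi_k^2.$$

Hence $z_k\le Q\Pi_k$ with $Q=CT^2$, that is, $Q\Pi_{k+1}\le(Q\Pi_k)^2$. Also $Q\Pi_{k_0+3}\le C/T\le1/e$, so $\Pi_k\le\exp(-2^{k-k_0-3})$. Finally, $\beta_N^2\ge f(s)$ yields

$$\beta_{N-1}-\beta_N\le\big(f_{N-1}(s)-f(s)\big)^{1/2}\le C\exp(-2^{N-k_0-4}).$$

For large $\kappa$, this is at most $\tau\gamma$. ∎

## 5. The case of the pseudospectral abscissa.

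Started at a right-most eigenvalue, the singular vector method [12, Algorithm 3] uses the same $\mathcal V_1$ as Algorithm 1. Step $k$ finds a right-most point $\mu_k$ of

$$\Lambda_\varepsilon(AV_k,V_k)=\{z:\sigma_{\min}(AV_k-zV_k)\le\varepsilon\}$$

and adds a right singular vector for $\sigma_{\min}(A-\mu_kI)$. With its default parameter, the hybrid method [12, Algorithm 4] takes the same step whenever $|\sigma_{\min}(A-\mu_kI)-\varepsilon|<0.1\varepsilon$.

The singular vector now depends on two real variables, and a nonzero analytic function of two variables can vanish on a whole line. The following matrices exploit this. For $n=2N+3$, $N\ge1$, and small $\varepsilon$, let

$$A=\begin{bmatrix}0&-1&0\\1&0&0\\0&g&D\end{bmatrix},\qquad g=(g_3,\dots,g_n)^T,\quad D=\operatorname{diag}(d_3,\dots,d_n). \tag{5.1}$$

Here $d_3=g_3=\varepsilon^2$, $d_4=-1$, and $g_4=2$. For $j\ge5$, the $d_j$ are distinct points of $(-1-\varepsilon^2,-1)$, and the $g_j$ are real and nonzero with $\sum_{j\ge5}g_j^2\le\varepsilon^4$.

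The right-most eigenvalue is $d_3$, and its eigenvector is the unit vector $e_3$. Moreover, $A=A_0+O(\varepsilon^2)$, where $A_0$ is the direct sum of a fixed $4\times4$ matrix and $-I$, and $\|A_0\|\le3$. All constants below are independent of $N$.

**Lemma 5.1.** *Let $\varepsilon$ be sufficiently small, and let $\mathcal V\subset e_1^\perp$ contain $e_3$ and be spanned by real vectors. Then $\Lambda_\varepsilon(AV,V)$ has a unique right-most point $\mu$. It is real, it equals $\varepsilon+O(\varepsilon^2)$, and $\sigma_{\min}(AV-xV)<\varepsilon$ for real $x$ slightly smaller than $\mu$.*

*Proof.* For $y\perp e_1$,

$$\|(A-zI)y\|^2=(1+|z|^2)|y_2|^2+\sum_{j\ge3}|g_jy_2+(d_j-z)y_j|^2.$$

If $\operatorname{Re}z\ge0$, then $|d_j-z|\ge1$ for $j\ge4$, and hence

$$\|y-y_3e_3\|\le5\|(A-zI)y\|. \tag{5.2}$$

Let $z=x+\mathrm is$ be a right-most point, and let $y\in\mathcal V$ be a unit vector with $\|(A-zI)y\|\le\varepsilon$. Since $e_3\in\mathcal V$, we have $x\ge\varepsilon+\varepsilon^2$. The term $j=3$ and (5.2) give $|z|\le\varepsilon+O(\varepsilon^2)$.

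Write $y=p+\mathrm iq$ with real $p,q\in\mathcal V$, choosing the phase so that $q_3=0$. Then

$$\varepsilon^2\ge\|(A-xI)p\|^2+\|(A-xI)q\|^2+2s\,q^T(A-A^T)p+s^2.$$

By (5.2), $\|(A-xI)q\|\ge\|q\|/5$ and $p=p_3e_3+O(\varepsilon)$. Both $Ae_3$ and $A^Te_3$ are $O(\varepsilon^2)$, so $(A-A^T)p=O(\varepsilon)$. The last three terms thus add up to at least $\varepsilon^2\|q\|^2+s^2/2$, and

$$\|(A-xI)p\|^2\le\varepsilon^2\|p\|^2-s^2/2.$$

If $s\ne0$, then $x$ is an interior point of $\Lambda_\varepsilon(AV,V)$, which is impossible. So $z=x$. Finally, $p^TAp=O(\varepsilon^2)$ is less than $x\|p\|^2$. Therefore $\|(A-xI)p\|$ strictly decreases when $x$ is slightly decreased. ∎

**Lemma 5.2.** *For sufficiently small $\varepsilon$,*

$$\sigma_{n-1}(A-zI)^2-\sigma_{\min}(A-zI)^2\ge c\varepsilon^4\quad\text{on }\ \Omega=\{z:\operatorname{Re}z\ge0,\ |z|\le5\}.$$

*For real $x>d_3$, the right singular vector $\hat v(x)$ for $\sigma_{\min}(A-xI)$ is orthogonal to $e_1$ and can be chosen real. For $k\le N$ and $d_3<x_1<\dots<x_k$, the vectors $e_3,\hat v(x_1),\dots,\hat v(x_k)$ are linearly independent.*

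*Proof.* Zero is a simple singular value of $A_0$, which gives the gap on a fixed disc $|z|\le r_0$.

Deleting the second row and column of $(A-zI)^*(A-zI)$ leaves a diagonal matrix with entries $1+|z|^2$ and $|d_j-z|^2$. For $\operatorname{Re}z\ge0$, interlacing gives $\sigma_{n-1}^2\ge|d_3-z|^2$. The principal submatrix with indices $2,3$ has a diagonal entry $|d_3-z|^2$ and off-diagonal entries of modulus $\varepsilon^2|d_3-z|$. Hence $\sigma_{\min}<|d_3-z|$ for $z\ne d_3$, and $\sigma_{\min}^2\le|d_3-z|^2-c\varepsilon^4$ for $z\in\Omega$ with $|z|\ge r_0$. This proves the first claim.

For real $x>d_3$, the singular value $\sigma=\sigma(x):=\sigma_{\min}(A-xI)$ is therefore simple, and it is positive. The vector $e_1$ is a right singular vector for the larger value $\sqrt{1+x^2}$, so $\hat v(x)\perp e_1$. Rows $j\ge3$ of the eigenvalue equation show that $\hat v_2\ne0$. After scaling to $\hat v_2=-2$, they read

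$$\hat v_j(x)=g_j\left(\frac1{d_j-x-\sigma}+\frac1{d_j-x+\sigma}\right).$$

The function $x+\sigma(x)$ is strictly increasing. Indeed, $\sigma'\ge-1$, and equality would make the left and right singular vectors coincide. Then $x+\sigma>d_3$ would be an eigenvalue of $A$.

Consider a linear relation among the stated vectors, with coefficient $a_l$ at $\hat v(x_l)$. The rational function

$$d\mapsto\sum_{l=1}^ka_l\left(\frac1{d-x_l-\sigma(x_l)}+\frac1{d-x_l+\sigma(x_l)}\right)$$

vanishes at the $2N$ points $d_4,\dots,d_n$. Its numerator has degree less than $2k$, so it vanishes identically. For the largest $l$ with $a_l\neq0$, however, the pole $x_l+\sigma(x_l)$ cannot cancel. Thus all $a_l$ vanish, and so does the coefficient of $e_3$. ∎

**Theorem 5.3.** *There are absolute constants $\varepsilon,\gamma>0$ such that, for every odd $n\ge5$, the following holds on a nonempty open set of matrices $A\in\mathbb C^{n\times n}$ with $\|A\|<4$.*

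1. *The two smallest squared singular values of $A-zI$ differ by at least $\gamma^2$ on the convex set $\Omega$. This set contains every point of the $\varepsilon$-pseudospectrum to the right of the spectrum.*
2. *Started at the right-most eigenvalue, the singular vector method and the default hybrid method enlarge their subspace in each of the first $(n-3)/2$ steps, and*

$$\operatorname{Re}\mu_k<1.1\varepsilon<1.3\varepsilon<\alpha_\varepsilon(A)\qquad\text{for }k\le(n-3)/2.$$

*Proof.* Consider first the matrix (5.1), for a small fixed $\varepsilon$. Item 1 follows from Lemma 5.2.

The eigenvalue $\mathrm i$ of $A_0$ has right eigenvector $(1,-\mathrm i,0,-1-\mathrm i,0,\dots,0)^T$ and left eigenvector $(1,-\mathrm i,0,\dots,0)^T$. Its condition number is $\sqrt2$, so

$$\sigma_{\min}\big(A-(\mathrm i+1.3\varepsilon)I\big)=1.3\varepsilon/\sqrt2+O(\varepsilon^2)<\varepsilon.$$

Thus $\alpha_\varepsilon(A)>1.3\varepsilon$.

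For the singular vector method, Lemmas 5.1 and 5.2 show by induction that each $\mathcal V_k$ satisfies the hypotheses of Lemma 5.1. Hence $\mu_k=\varepsilon+O(\varepsilon^2)$ is real. If $\mu_1<\dots<\mu_k$ and $k\le N$, then $\hat v(\mu_k)\notin\mathcal V_k$ by Lemma 5.2. By simplicity, $\sigma_{\min}(A-\mu_kI)<\varepsilon$, and so $\mu_{k+1}>\mu_k$. This proves item 2 for that method.

Since $A_0e_3=A_0^Te_3=0$, we have $\sigma_{\min}(A-\mu_kI)=\varepsilon+O(\varepsilon^2)$. The hybrid method therefore takes the same steps.

It remains to let $\tilde A\to A$. Suppose that the corresponding subspaces satisfy $\tilde{\mathcal V}_k\to\mathcal V_k$, as they do for $k=1$. Every limit point of $\tilde\mu_k$ lies in $\Lambda_\varepsilon(AV_k,V_k)$. By the last assertion of Lemma 5.1, its real part is at least $\mu_k$, so it equals $\mu_k$. Simplicity and linear independence then give $\tilde{\mathcal V}_{k+1}\to\mathcal V_{k+1}$ for $k\le N$. All assertions therefore persist near $A$, after halving $\gamma$. ∎

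## 6. Conclusions.

In exact arithmetic, the subspace method for the stability radius is globally convergent for almost all stable complex matrices. Under Assumption 1, for large $\kappa$ and small $\eta$, its worst-case iteration count on these matrices is $e^{\Theta(\kappa)}\log(1/\eta)$. By Corollary 4.4, this guarantee cannot be secured in practice by tightening the tolerance. For the pseudospectral abscissa, a uniform gap gives no size-independent guarantee for the singular vector and hybrid methods. We do not know whether Theorem 3.1 extends to those methods, and we have not treated the purely eigenvector-based method of [12].

## Appendix A. Distances to spans of clustered samples.

Spans of sample vectors become ill-conditioned when the sample points cluster. The following lemma shows that (4.2) is nevertheless stable under perturbations.

**Lemma A.1.** *Let $y$ be a smooth curve from a compact interval $W$ into a Hilbert space. Suppose that it satisfies (4.2) with some constant $c_1>0$ in place of $c_0$, for all $0\le p\le N$ and all points in $W$. Then the same holds with $c_1/2$ for every smooth curve $\tilde y$, in any Hilbert space, whose kernel $\langle\tilde y(s),\tilde y(t)\rangle$ is sufficiently close to that of $y$ in $C^{2N}(W\times W)$.*

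*Proof.* It suffices to consider distinct points. Let $\Gamma_p(s_1,\dots,s_p)$ be the Gram determinant of the divided differences $y[s_1],y[s_1,s_2],\dots,y[s_1,\dots,s_p]$, and let $\Gamma_0=1$. Then

$$\operatorname{dist}\big(y(t),\operatorname{span}\{y(s_1),\dots,y(s_p)\}\big)^2=\frac{\Gamma_{p+1}(s_1,\dots,s_p,t)}{\Gamma_p(s_1,\dots,s_p)}\prod_{j=1}^p(t-s_j)^2.$$

The function $\tanh(h/8)/h$ is bounded away from zero for $0<h\le|W|$. By the hypothesis and induction, so are $\Gamma_1,\dots,\Gamma_{N+1}$, uniformly in the points.

By the Hermite–Genocchi formula, the entries of these Gram matrices are integrals over fixed simplices of derivatives of the kernel of order at most $2N$. They are therefore bounded, and they depend continuously on the kernel, uniformly in the points. For a sufficiently close kernel, each $\Gamma_p$ changes by a factor between $1/2$ and $2$. The distance then decreases by at most a factor of two. ∎
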